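# SEMI-PARAMETRIC CONTEXTUAL PRICING WITH ROUNDED PRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Posted prices are multiples of a tick $\Delta$. We determine how the tick affects contextual pricing with linear utilities in $\mathbb R^d$, an unknown $\beta$-Hölder link and strongly uni-modal revenue, when the benchmark is the best feasible price. For $\beta\ge2$ and every tick below a constant, the minimax regret is, up to one logarithmic factor,

$$\operatorname{median}\Big\{T^{\frac{2\beta-1}{4\beta-3}},\ (\Delta T^\beta)^{\frac1{2\beta-1}},\ T^{\frac{\beta+1}{2\beta+1}}\Big\}+\Delta\min\{\sqrt{dT},T^{3/4}\}.$$

Having fewer prices can therefore make learning polynomially harder. The rate $T^{\frac{\beta+1}{2\beta+1}}$ of Han et al. (2026), which is suboptimal for continuous prices when $\beta>2$, is the minimax rate at any such fixed positive tick. For log-concave links, the regret first rises and then falls with $\Delta$. Our policy needs no pilot estimator and no distributional assumption on the contexts.

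## 1 INTRODUCTION

In semi-parametric contextual pricing, a customer with context $\mathsf c$ accepts price $p$ with probability $g(p-\mathsf c^\top\theta_*)$. The seller must learn both $\theta_*$ and the link $g$ while collecting revenue. Much of the recent theory assumes *strong uni-modality*: the revenue lost at a price is comparable to its squared distance from the optimal price.

Under this condition, Wang & Chen (2025) obtained regret $\tilde\Theta(T^{3/5})$ for $\beta=2$, and Han et al. (2026) obtained $\tilde{\mathcal O}(T^{\frac{\beta+1}{2\beta+1}})$ for $\beta\ge1$. Fan et al. (2026) then showed that the optimal exponent for $\beta\ge2$ is $\frac{2\beta-1}{4\beta-3}$. Without uni-modality, the optimal exponent remains $\frac{\beta+1}{2\beta+1}$ (Gong et al., 2026).

These works allow any price in an interval. Han et al. occasionally *round* a price as an exploration device, using a grid of estimated residuals whose mesh shrinks to order $T^{-1/(2\beta+1)}$. A real seller has to round every price. This raises the question:

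> *How much of the benefit of strong uni-modality survives when all prices are rounded?*

A grid might seem to help, since it leaves fewer actions and weakens the benchmark. However, neighbouring grid prices can tie even when the revenue curve has a unique peak. Misjudging the slope of demand by $\alpha$ costs about $\alpha^2$ on an interval, but about $\alpha^2+\alpha\Delta$ at a tie.

| Result | Prices | Uni-modality | Regret | Lower bound matches in |
|---|---|---|---|---|
| Han et al. (2026), $\beta\ge1$ | interval | yes | $d^4T^{\frac{\beta+1}{2\beta+1}}+\mathrm{Poly}(d^\beta)$ | $T$, at $\beta=2$ |
| Fan et al. (2026), $\beta\ge2$ | interval | yes | $T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dT}$ | $T$ |
| Gong et al. (2026), $\beta\ge1$ | interval | no | $T^{\frac{\beta+1}{2\beta+1}}$ for fixed $d$ | $T$ |
| **This work**, $\beta\ge2$ | tick $\Delta$ | yes | $\mathcal R_\beta(T,\Delta)+\Delta\sqrt{\bar dT}$ | $T,\Delta,d$ |

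Table 1: Regret up to logarithms. Here $\bar d=\min\{d,\sqrt T\}$, and $\mathcal R_\beta$ is defined in (2).

### Our contributions

**Minimax Regret as a Function of the Tick.** We prove matching bounds in $(T,\Delta,d)$ (Theorems 9 and 10). For $\beta>2$, the non-parametric cost starts to grow at $\Delta=T^{-\frac{\beta-1}{4\beta-3}}$. At $\Delta=T^{-\frac1{2\beta+1}}$, it reaches the rate known without uni-modality. The cost of dimension is proportional to the tick.

**A Worst Tick for Log-Concave Links.** The deterioration persists for log-concave $g$, but coarser grids eventually help (Theorem 12). The regret peaks at $\Delta\asymp T^{-\frac1{2\beta+1}}$, the rounding scale of Han et al., where it equals their rate.

**Median Rounding.** We aggregate pricing experts after rounding their advice on a logarithmic scale around its median. Strong uni-modality then makes any grid behave like $\mathcal O(\log T)$ actions (Proposition 5). This step uses neither smoothness nor concavity.

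**Notation.** Constants in $\lesssim,\gtrsim,\asymp,\mathcal O$ depend only on the model constants of Section 2, unless $d$ or $\Delta$ is declared fixed. Tildes hide powers of $\log T$. The norm $\|\cdot\|_\infty$ is taken over $[-1,2]$.

## 2 Problem formulation

**Pricing on a Grid.** Let $\mathcal P_\Delta=\Delta\mathbb Z\cap[0,1]$ and $\mathcal P_0=[0,1]$. In round $t$, the seller sees $\mathsf c_t\in\mathbb R^d$, posts $p_t\in\mathcal P_\Delta$ and observes $y_t=\mathbf 1\{u_t+\xi_t\ge p_t\}$. Here $u_t=\mathsf c_t^\top\theta_*$, and the $\xi_t$ are i.i.d. with tail $g(z)=\mathbb P(\xi_t\ge z)$. The context sequence is arbitrary but independent of the noise and of the seller's randomization. In upper bounds we condition on it. Define

$$r(u,p)=p\,g(p-u),\qquad \ell(u,p)=\max_{p'\in\mathcal P_\Delta}r(u,p')-r(u,p),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\ell(u_t,p_t).$$

**Smoothness and Shape Conditions.** We use normalized versions of the boundedness, smoothness and uni-modality conditions of Han et al.

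**Assumption 1.** *$\|\mathsf c_t\|\le1$, $\|\theta_*\|\le1$, and each $u_t$ lies in a closed interval $\mathcal U\subset[-1,1]$.*

**Assumption 2.** *The link belongs to the class $\mathcal H$ of functions $\mathbb R\to[0,1]$ whose Taylor polynomial of degree $\lceil\beta\rceil-1$ at any $z$ has error at most $L_g|z'-z|^\beta$ at every $z'$.*

**Assumption 3.** *For every $u\in\mathcal U$, some $p^\star(u)\in(0,1)$ satisfies*

$$\tfrac{\sigma_r}2|p-p^\star(u)|^2\le r(u,p^\star(u))-r(u,p)\le\tfrac{L_r}2|p-p^\star(u)|^2\quad\text{for all }p\in[0,1].$$

The model constants $\beta,L_g,\sigma_r,L_r,\mathcal U$ are known, and $\kappa:=L_r/\sigma_r$. Throughout, $T\ge T_0$ and $0\le\Delta\le\Delta_0$, where $T_0$ and $\Delta_0>0$ depend only on these constants. Except in Corollary 11, we take $\beta\ge2$, so members of $\mathcal H$ and their first derivatives are uniformly Lipschitz.

Some grid price lies within $\Delta$ of $p^\star(u)$. Hence

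$$\tfrac{\sigma_r}2|p-p^\star(u)|^2-\tfrac{L_r}2\Delta^2\le\ell(u,p)\le\tfrac{L_r}2|p-p^\star(u)|^2.\tag{1}$$

**The Rate.** Set

$$h_1=T^{-\frac1{4\beta-3}},\quad h_2=(T\Delta^2)^{-\frac1{2\beta-1}},\quad h_3=T^{-\frac1{2\beta+1}},\quad h_*=\max\{h_3,\min\{h_1,h_2\}\},$$

with $h_2=\infty$ when $\Delta=0$, and define

$$\mathcal R_\beta(T,\Delta):=\sqrt{T/h_*}=\begin{cases}T^{\frac{2\beta-1}{4\beta-3}},&\Delta\le T^{-\frac{\beta-1}{4\beta-3}},\\(\Delta T^\beta)^{\frac1{2\beta-1}},&T^{-\frac{\beta-1}{4\beta-3}}\le\Delta\le T^{-\frac1{2\beta+1}},\\T^{\frac{\beta+1}{2\beta+1}},&\Delta\ge T^{-\frac1{2\beta+1}}.\end{cases}\tag{2}$$

For upper bounds we may assume $\Delta\ge1/T$. Otherwise, we use a sub-grid with tick in $[1/T,2/T]$, which adds $\mathcal O(1)$ regret and leaves (2) unchanged.

**Organization.** Section 3 gives the aggregation sub-routine, and Section 4 builds its experts. Section 5 assembles the policy and states the regret results. All proofs are in the appendices.

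## 3 Median rounding sub-routine

An *expert* $\pi$ recommends a price $a_t^\pi\in\mathcal P_\Delta$ using the history and $\mathsf c_t$. The EXP4 algorithm (Auer et al., 2002) competes with a finite family $\Pi$ at cost $\sqrt{T\log|\Pi|/\Delta}$. We remove the polynomial dependence on $1/\Delta$.

Let $b=\lceil\log_2(16\kappa)\rceil$. For $a,m\in\mathcal P_\Delta$, write $a=m\pm k\Delta$ with $k\ge0$. Obtain $\tilde k$ by setting all but the leading $b$ binary digits of $k$ to zero, and put $[a]_m:=m\pm\tilde k\Delta$. This is a grid price between $m$ and $a$, and

$$|[a]_m-a|\le|a-m|/(8\kappa).\tag{3}$$

For fixed $m$, it takes at most $K:=2^{b+1}(1+\log_2(1/\Delta))\lesssim\log T$ values.

---

**Algorithm 1** Exponential weights with median rounding

1. **Input:** experts $\Pi$. Set $\eta=\sqrt{2\log|\Pi|/(KT)}$, and let $w_1$ be uniform on $\Pi$. Repeat steps 2–5 for $t=1,\dots,T$.
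2. Let $m_t\in\mathcal P_\Delta$ be a median of $a_t^\pi$ under $\pi\sim w_t$.
3. Let $q_t$ be the law of $\tilde a_t^\pi:=[a_t^\pi]_{m_t}$ under $\pi\sim w_t$.
4. Post $p_t\sim q_t$ and observe $y_t$.
5. Set $Z_t(\pi)=(1-p_ty_t)\mathbf 1\{\tilde a_t^\pi=p_t\}/q_t(p_t)$ and $w_{t+1}\propto w_t\exp(-\eta Z_t)$.

---

Rounding can spoil good advice only if the median is far from the optimum. In that case, the seller's own loss is large enough to absorb the damage.

**Lemma 4.** *Let $q$ be a distribution on $\mathcal P_\Delta$ with median $m\in\mathcal P_\Delta$. Under Assumption 3, for all $u\in\mathcal U$ and $a\in\mathcal P_\Delta$,*

$$\ell(u,[a]_m)\le\tfrac12\mathbb E_{p\sim q}\ell(u,p)+3\kappa\,\ell(u,a).$$

**Proposition 5.** *Under Assumptions 1 and 3, Algorithm 1 satisfies, for every $\pi\in\Pi$,*

$$\mathrm{Regret}(T)\le6\kappa\,\mathbb E\sum_t\ell(u_t,a_t^\pi)+2\sqrt{2KT\log|\Pi|}.$$

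## 4 Semi-parametric experts

Each expert assumes one candidate link, estimates utilities under that link, and prices greedily.

### 4.1 Plug-in Pricing on a Grid

For $h\in[1/T,1]$, fix an $h^\beta$-net $\mathcal G_h\subset\mathcal H$ in $\|\cdot\|_\infty$ with $\log|\mathcal G_h|\lesssim h^{-1}\log T$. Such a net is obtained by discretizing Taylor coefficients at $\mathcal O(1/h)$ points. Let $a(\hat g,v)$ maximize $p\,\hat g(p-v)$ over $\mathcal P_\Delta$.

**Lemma 6.** *Under Assumptions 1–3, if $\hat g\in\mathcal H$, $\|\hat g-g\|_\infty\le h^\beta$ and $u,v\in\mathcal U$, then*

$$\ell(u,a(\hat g,v))\le C_0\big(\epsilon(h)+\Delta|v-u|+|v-u|^2\big),$$

*where $C_0$ is a constant and $\epsilon(h):=\min\{h^\beta,\ \Delta h^{\beta-1}+h^{2\beta-2}\}$.*

Balancing $T\epsilon(h)$ against $\sqrt{T/h}$ produces the three regimes in (2).

### 4.2 Utility Estimation without a Pilot

A *predictor* $v$ maps $(\mathsf c_1,\dots,\mathsf c_t)$ to a value $v_t\in\mathcal U$.

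**Lemma 7.** *For $\delta\in[1/T,1]$, there is a family $\mathcal V_\delta$ of predictors with $\log|\mathcal V_\delta|\lesssim\min\{d,\delta^{-2}\}\log T$ and the following property. For every parameter and context sequence satisfying Assumption 1, some $v\in\mathcal V_\delta$ has $|v_t-u_t|\le\delta$ for all $t\le T$.*

Let $\mathcal V:=\mathcal V_{\sqrt{\bar d/T}}$. For a candidate link $\hat g$, define a distribution on $\mathcal V$ and an estimate by

$$\nu_t(v)\propto\exp\Big(-\frac18\sum_{s<t}\big(\hat g(p_s-v_s)-y_s\big)^2\Big),\qquad\check u_t(\hat g):=\sum_v\nu_t(v)v_t.\tag{4}$$

Assumption 3 forces $g$ to be steep near the optimal price, so ordinary sales are informative about the utility.

**Lemma 8.** *Under Assumptions 1–3, there is a constant $\delta_0>0$ such that, with $I_t:=\mathbf 1\{|p_t-p^\star(u_t)|\le\delta_0\}$, every policy and every $\hat g\in\mathcal H$ with $\|\hat g-g\|_\infty\le h^\beta$ satisfy*

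$$\mathbb E\sum_tI_t\,(\check u_t(\hat g)-u_t)^2\lesssim\bar d\log T+Th^{2\beta}.$$

## 5 The MRSP algorithm and regret results

Lemma 8 does not control rounds with $I_t=0$. To protect those rounds, each expert also carries a predictor of constant accuracy. By Lemma 7, this adds only $\mathcal O(\log T)$ to $\log|\Pi|$.

---

**Algorithm 2** Median-Rounded Semi-parametric Pricing (MRSP)

1. Let $\delta$ be the constant fixed in Appendix D, and set $\Pi=\mathcal G_{h_*}\times\mathcal V_\delta$.
2. In round $t$, expert $(\hat g,\bar v)$ computes $\check u_t(\hat g)$ by (4).
3. It projects this value onto $[\bar v_t-\delta,\bar v_t+\delta]$, obtaining $\hat u_t\in\mathcal U$, and recommends $a(\hat g,\hat u_t)$.
4. Combine the recommendations by Algorithm 1.

---

**Theorem 9** (Upper bound)**.** *Under Assumptions 1–3 with $\beta\ge2$, for every $d\ge1$ and $\Delta\in[0,\Delta_0]$, MRSP satisfies*

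$$\mathrm{Regret}(T)\lesssim\Big(\mathcal R_\beta(T,\Delta)+\Delta\sqrt{\bar dT}\Big)\log T.$$

**Theorem 10** (Lower bound)**.** *For each $\beta\ge2$, there are model constants with the following property. For every $d\ge1$, $\Delta\in[0,\Delta_0]$ and policy, some instance with i.i.d. contexts satisfies Assumptions 1–3 and has*

$$\mathrm{Regret}(T)\gtrsim\mathcal R_\beta(T,\Delta)+\Delta\sqrt{\bar dT}.$$

*The first term is necessary even if $\theta_*$ and the context law are known. For $\Delta\ge T^{-1/(2\beta+1)}$, it is necessary even if the utilities are uniform on $\mathcal U$.*

The next two statements concern the minimax regret, again with suitable model constants in the lower bounds.

**Corollary 11** (Fixed tick)**.** *For fixed $d$, fixed $\Delta\in(0,\Delta_0]$ and every $\beta\ge1$, the minimax regret is $\tilde\Theta(T^{\frac{\beta+1}{2\beta+1}})$.*

The hard instances in Corollary 11 are nearly exponential links, under which all customers are close to the same tie. Log-concavity limits the number of times the best grid price can switch.

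**Theorem 12** (Log-concave links)**.** *Fix $d$ and $\beta\ge2$, and require also that $g$ be log-concave. Uniformly over $\Delta\in[0,\Delta_0]$, the minimax regret is*

$$\tilde\Theta\Big(\min\big\{\mathcal R_\beta(T,\Delta),\ \sqrt{T/\Delta}\big\}\Big).$$

For example, take a log-concave link with $\beta=3$. The regret is $T^{5/9}$ up to $\Delta=T^{-2/9}$, rises to $T^{4/7}$ at $\Delta=T^{-1/7}$, and falls to $\sqrt T$ at a constant tick.

**On the benchmark.** Comparing with the infeasible price $p^\star(u_t)$ would add up to $L_rT\Delta^2/2$. Even a seller who knows the model pays this term, and in the last two regimes of (2) its order is at least $\mathcal R_\beta$. Our results isolate the loss caused by learning.

**Future directions.** MRSP maintains exponentially many experts, and we do not provide an efficient implementation. We also leave open shrinking ticks when $\beta<2$, and the sharp dependence on $d$ in Theorem 12.

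## A Other related works

**Dynamic Pricing.** Finite price sets appear both as an algorithmic discretization (Kleinberg & Leighton, 2003) and as part of the model (Misra et al., 2019). For continuous prices, Chai et al. (2026) obtain the exponent $\max\{\frac12,\frac3{2\beta+1}\}$ under a shape condition when utilities are well spread. Under our assumptions, Theorem 10 shows that well-spread utilities do not help on a coarse grid.

**Techniques.** Bubeck et al. (2017) modify exponential weights around the centre of the current distribution in convex bandits, and Algorithm 1 is related in spirit. Lemma 7 applies the mistake-indexed experts of Ben-David et al. (2009) to the perceptron. Lemma 8 uses a standard potential argument for squared loss (see Zhang, 2022).

Our lower bounds charge information to regret, as in Broder & Rusmevichientong (2012). Appendix E.2 uses finitely supported contexts, as do Fan et al. (2026), and places them at ties. Appendix E.3 embeds the two-armed bump construction of Rigollet & Zeevi (2010) and Hu et al. (2020) in a single strongly uni-modal link.

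## B Proofs for Section 3

*Proof of Lemma 4.* Write $p^\star=p^\star(u)$, $\ell_a=\ell(u,a)$, $\bar\ell=\mathbb E_q\ell(u,p)$ and $D=|a-m|$. The claim is trivial if $[a]_m=a$. Otherwise these two grid prices differ by at least $\Delta$, so (3) gives $\Delta\le D/(8\kappa)$. By (1),

$$\sigma_r|a-p^\star|^2\le2\ell_a+L_r\Delta^2.\tag{5}$$

At least half the mass of $q$ satisfies $|p-p^\star|\ge|m-p^\star|$, and $\ell\ge0$ on the grid. Using (1), then $|m-p^\star|^2\ge D^2/2-|a-p^\star|^2$ and (5), we get

$$2\bar\ell\ge\tfrac{\sigma_r}2|m-p^\star|^2-\tfrac{L_r}2\Delta^2\ge\tfrac{\sigma_r}4D^2-\ell_a-L_r\Delta^2\ge\tfrac{\sigma_r}8D^2-\ell_a.$$

Finally, (1), (3) and (5) give

$$\ell(u,[a]_m)\le L_r|[a]_m-a|^2+L_r|a-p^\star|^2\le\frac{\sigma_rD^2}{32}+2\kappa\ell_a\le\frac{\bar\ell}2+3\kappa\ell_a.\qquad\square$$

*Proof of Proposition 5.* For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Telescoping the logarithms of the normalizing constants in step 5 therefore gives

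$$\sum_t\big(\langle w_t,Z_t\rangle-Z_t(\pi)\big)\le\frac{\log|\Pi|}\eta+\frac\eta2\sum_t\langle w_t,Z_t^2\rangle.$$

Here $\langle w_t,Z_t\rangle=1-p_ty_t$. Given the past, $Z_t(\pi)$ has mean $1-r(u_t,\tilde a_t^\pi)$, and $\langle w_t,Z_t^2\rangle\le1/q_t(p_t)$ has mean at most $K$. Hence

$$\mathrm{Regret}(T)\le\mathbb E\sum_t\ell(u_t,\tilde a_t^\pi)+\sqrt{2KT\log|\Pi|}.$$

Rounding moves no recommendation across $m_t$, so $m_t$ is a median of $q_t$. By Lemma 4, the first term on the right is at most $\frac12\mathrm{Regret}(T)+3\kappa\,\mathbb E\sum_t\ell(u_t,a_t^\pi)$. Rearranging proves the claim. □

## C Proofs for Section 4

*Proof of Lemma 6.* At any point of $[-1,2]$, the Taylor polynomial of $\hat g-g$ is $\mathcal O(h^\beta)$ on an adjacent interval of length $h$. Equivalence of norms on polynomials gives $\|\hat g'-g'\|_\infty\lesssim h^{\beta-1}$.

Write $a=a(\hat g,v)$ and $\ell=\ell(u,a)$, and let $a^\star$ be a best grid price at $u$. By (1), $|a-a^\star|\lesssim\Delta+\sqrt\ell$. Optimality of $a$ in the plug-in model gives $\ell\le E(a^\star)-E(a)$, where

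$$E(p)=p\big[g(p-u)-g(p-v)\big]+p\,(g-\hat g)(p-v).$$

The first summand is $\mathcal O(|v-u|)$-Lipschitz in $p$. The second is bounded by $h^\beta$ and is $\mathcal O(h^{\beta-1})$-Lipschitz. Thus

$$\ell\lesssim|v-u|(\Delta+\sqrt\ell)+\min\big\{h^\beta,\ h^{\beta-1}(\Delta+\sqrt\ell)\big\}.$$

Absorbing the $\sqrt\ell$ terms by Young's inequality proves the claim. □

*Proof of Lemma 7.* Projection onto $\mathcal U$ can only reduce errors, so we ignore that constraint. A $\delta$-net of the unit ball gives a family of size at most $(3/\delta)^d$.

For the other bound, take the predictors $v_t=\delta\,\mathsf c_t^\top\sum_{s\le t}n_s\mathsf c_s$ with $n\in\mathbb Z^T$ and $\sum_s|n_s|\le\delta^{-2}$. There are at most $(2T+1)^{1/\delta^2}$ of them.

To find a suitable one, start from $\theta=0$. In round $t$, while $|\mathsf c_t^\top(\theta_*-\theta)|>\delta$, add $\pm\delta\mathsf c_t$ to $\theta$, with the sign of this error. Each update lowers $\|\theta_*-\theta\|^2$ by at least $\delta^2$, so there are at most $\delta^{-2}$ updates. Let $n_t$ be their signed count in round $t$. □

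*Proof of Lemma 8.* **Prediction error.** Put $f_t=g(p_t-u_t)$, $\zeta_t(v)=\hat g(p_t-v_t)-f_t$ and

$$X_t(v)=(\hat g(p_t-v_t)-y_t)^2-(f_t-y_t)^2.$$

Then $|X_t|\le\min\{1,2|\zeta_t|\}$. Given the past and $p_t$, the mean of $X_t$ is $\zeta_t^2$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, the conditional mean of $e^{-X_t/8}$ is at most $1-\zeta_t^2/16$.

Let $W_t=|\mathcal V|^{-1}\sum_v\exp(-\frac18\sum_{s\le t}X_s(v))$, so that $W_t/W_{t-1}=\langle\nu_t,e^{-X_t/8}\rangle$. For the predictor $v^*$ supplied by Lemma 7,

$$-\log|\mathcal V|-\frac18\mathbb E\sum_t\zeta_t(v^*)^2\le\mathbb E\log W_T\le-\frac1{16}\mathbb E\sum_t\langle\nu_t,\zeta_t^2\rangle.$$

We have $|\zeta_t(v^*)|\lesssim h^\beta+\sqrt{\bar d/T}$ and $\log|\mathcal V|\lesssim\min\{d,T/\bar d\}\log T=\bar d\log T$. Therefore

$$\mathbb E\sum_t\langle\nu_t,\zeta_t^2\rangle\lesssim\bar d\log T+Th^{2\beta}.\tag{6}$$

**Utility error.** Assumption 3, applied at the endpoint of $[0,1]$ farther from $p^\star=p^\star(u)$, gives $r(u,p^\star)\ge\sigma_r/8$. The first-order condition then yields

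$$g'(p^\star-u)=-r(u,p^\star)/(p^\star)^2\le-\sigma_r/8.$$

Since $g'$ is Lipschitz, there is a constant $\delta_0$ such that $g'\le-\sigma_r/16$ within $2\delta_0$ of $p^\star-u$. When $I_t=1$, monotonicity of $g$ gives

$$|g(p_t-v_t)-f_t|\ge\tfrac{\sigma_r}{16}\min\{|v_t-u_t|,\delta_0\}\gtrsim|v_t-u_t|.$$

By Jensen's inequality, $I_t(\check u_t(\hat g)-u_t)^2\lesssim\langle\nu_t,\zeta_t^2\rangle+h^{2\beta}$. Now apply (6). □

## D Proof of Theorem 9

Take $\Delta_0\le\min\{1,\delta_0/\sqrt{2\kappa}\}$. Fix a constant $\delta\in(0,1/2]$ with $4C_0\delta\le\sigma_r\delta_0^2/(48\kappa)$, and write $h=h_*$.

Consider an expert $\pi=(\hat g,\bar v)$ with $\|\hat g-g\|_\infty\le h^\beta$ and $|\bar v_t-u_t|\le\delta$ for all $t$. Its projection interval contains $u_t$, so

$$e_t:=|\hat u_t-u_t|\le\min\{2\delta,\ |\check u_t(\hat g)-u_t|\}.$$

If $I_t=0$, then $\ell(u_t,p_t)\ge\sigma_r\delta_0^2/4$ by (1), while $\Delta e_t+e_t^2\le4\delta$. Lemma 6 therefore gives, in every round,

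$$\ell(u_t,a_t^\pi)\le C_0\big[\epsilon(h)+I_t(\Delta e_t+e_t^2)\big]+\frac{\ell(u_t,p_t)}{12\kappa}.$$

By Lemma 8, $S:=\mathbb E\sum_tI_te_t^2\lesssim\bar d\log T+Th^{2\beta}$. Insert the last display into Proposition 5 and move $\frac12\mathrm{Regret}(T)$ to the left. Cauchy–Schwarz and $\log|\Pi|\lesssim h^{-1}\log T$ give

$$\mathrm{Regret}(T)\lesssim T\epsilon(h)+\Delta\sqrt{TS}+S+\sqrt{T/h}\,\log T.$$

We have $\Delta h^\beta+h^{2\beta}\le2\epsilon(h)$ and $\bar d\le\sqrt{T/h}$. It remains to check that $T\epsilon(h)\le2\sqrt{T/h}$. If $h=h_3$, then $Th^\beta=\sqrt{T/h}$. Otherwise $h=\min\{h_1,h_2\}$, and both $Th^{2\beta-2}$ and $T\Delta h^{\beta-1}$ are at most $\sqrt{T/h}$. □

## E Proof of Theorem 10

### E.1 Preliminaries

Fix a policy. We use instances indexed by $\omega\in\{\pm1\}^M$ with a common i.i.d. context law. Let $\mathbb P_\omega$ be the law of the full history, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped.

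**Lemma 13** (Assouad's method)**.** *Let $A_1,\dots,A_M$ be disjoint context sets, each of probability at least $c/M$. Suppose that, for every $\omega$:*

*(a) for every $j$, context in $A_j$ and feasible price, the losses under $\omega$ and $\omega^j$ sum to at least $\varepsilon$;*

*(b) $M^{-1}\sum_j\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le1/2$.*

*Then some instance has regret at least $cT\varepsilon/4$.*

*Proof.* The context $\mathsf c_t$ is independent of the past. Given any value of it in $A_j$, the expected round-$t$ losses under $\omega$ and $\omega^j$ thus sum to at least $\varepsilon(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j}))$. Sum over $j$ and $t$, and average over $\omega$. □

**Base links.** Let $J=[\frac14,\frac34]$. For $s\in\{0,1\}$, fix a smooth nondecreasing hazard rate $\lambda_s$ on $(-\infty,\frac78)$ that vanishes for $z\le\frac18$, equals $2+s(z-\frac12)$ on $J$, and equals $(\frac78-z)^{-2}$ near $\frac78$. Then

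$$G_s(z)=\exp\Big(-\int_{-\infty}^z\lambda_s\Big),$$

extended by zero, is a $C^\infty$ log-concave tail function.

The derivative of $pG_s(p)$ is $G_s(p)(1-p\lambda_s(p))$, so this function has a unique, nondegenerate maximum at $\frac12$. Such a maximum is stable under small $C^2$ perturbations. We can therefore fix a small $u_0>0$ and constants $\sigma_r,L_r$ so that every link sufficiently $C^2$-close to $G_0$ or $G_1$ satisfies Assumption 3 on $\mathcal U=[-u_0,u_0]$. By quadratic growth, a perturbation of $C^1$ norm $\alpha$ moves $p^\star(u)$ by $\mathcal O(\alpha)$.

**Perturbations.** In E.2 and E.3, only the first context coordinate is used, with coefficient $1$. The links are $g_\omega=G+\sum_j\omega_j\phi_j$ for a base link $G$. The $\phi_j$ are non-overlapping rescalings of a fixed smooth bump, supported in $J$, with width $2h$ and height $\mathcal O(\gamma h^\beta)$. Here $\gamma$ is a sufficiently small constant.

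Since $\beta\ge2$, the perturbation has $C^2$ norm $\mathcal O(\gamma)$. Thus each $g_\omega$ is a tail function satisfying Assumptions 2 and 3 with fixed constants. If $G=G_1$, it is also log-concave, because $(\log G_1)''=-1$ on $J$.

On $J$, these links are bounded away from $0$ and $1$. With $\phi=\sum_j\phi_j$, the chain rule gives

$$\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\lesssim\mathbb E_\omega\sum_t\phi(p_t-u_t)^2.\tag{7}$$

By the Pinsker and Jensen inequalities, (b) holds whenever the left side is at most $M/2$.

### E.2 Isolated ties

We prove the bound $\min\{\mathcal R_\beta(T,\Delta),\sqrt{T/\Delta}\}$ using log-concave links. For $\Delta\le h_3$, this minimum equals $\mathcal R_\beta(T,\Delta)$.

**Construction.** Take $G=G_1$. For $m$ near $\frac12$, let $\Lambda(m)$ be the average of $1/p$ over $[m-\frac\Delta2,m+\frac\Delta2]$, and put $U(m)=\frac32+m-\Lambda(m)$. For $u\in\mathcal U$, the base revenue satisfies

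$$\log\frac{r(u,m+\Delta/2)}{r(u,m-\Delta/2)}=\Delta\,(u-U(m)).\tag{8}$$

Call $m$ a *midpoint* if $m\pm\Delta/2\in\mathcal P_\Delta$. Since $\log r$ is strictly concave in $p$, these two prices are exactly the best grid prices at utility $U(m)$, and $p^\star(U(m))$ lies between them. For $\Delta=0$, every $m$ is a midpoint, $\Lambda(m)=1/m$, and the first-order condition gives $p^\star(U(m))=m$.

Set $h=\max\{C_1\Delta,\min\{h_1,h_2\}\}$ for a large constant $C_1$. On a fixed neighbourhood of $\frac12$, we have $|U|\le u_0/2$. Choose $M\asymp1/h$ midpoints $m_j$ there, at least $2h$ apart. Let the utility be uniform on the points $u^{(j)}=U(m_j)$, and let $A_j=\{u^{(j)}\}$. The residuals $z_j=m_j-u^{(j)}=\Lambda(m_j)-\frac32$ are also at least $2h$ apart, since $\Lambda'\le-1$.

Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(x)=x$ for $|x|\le\frac12$. Define $\alpha>0$ and $\phi_j$ by

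$$\alpha(\Delta+\alpha)=\gamma^2(Th)^{-1/2},\qquad\phi_j(z)=\alpha h\,\psi\big((z-z_j)/h\big).$$

Because $h\ge\min\{h_1,h_2\}$, we have $(Th)^{-1/2}\le h^{\beta-1}(\Delta+h^{\beta-1})$. Hence $\alpha\le\gamma h^{\beta-1}\le\gamma h$, and the bumps have the required height.

**Separation.** Fix $j$ and the other signs. At utility $u^{(j)}$, let $r_\pm$ be the revenues for $\omega_j=\pm1$, and let $\bar r=(r_++r_-)/2$. On the window $|p-m_j|\le h/2$, the function $\bar r$ equals the base revenue and

$$r_\pm(p)=\bar r(p)\pm\alpha p\,(p-m_j).$$

The link defining $\bar r$ also satisfies Assumption 3. By (1), its best grid prices lie within $\mathcal O(\alpha+\Delta)$ of $m_j$, hence inside the window. They are therefore $m_j\pm\Delta/2$. Write $\bar V$ for their common revenue. At any feasible price, the two losses sum to at least

$$\Big(\max_{\mathcal P_\Delta}r_+-\bar V\Big)+\Big(\max_{\mathcal P_\Delta}r_--\bar V\Big).$$

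Evaluating at $m_j\pm\Delta/2$ shows that each bracket is at least $\alpha\Delta/8$.

Now suppose $\Delta\le c_1\alpha$, where $c_1=1/(32L_r)$. Choose feasible prices $m_j\pm x$ with $x\in[c_1\alpha,2c_1\alpha]$. They lie in the window, and $\bar V-\bar r(m_j\pm x)\le2L_rx^2$. Each bracket is then at least $\alpha x/4-2L_rx^2\ge c_1\alpha^2/8$. In all cases, (a) holds with $\varepsilon\gtrsim\alpha(\Delta+\alpha)$.

**Information.** The function $\phi$ is $\mathcal O(\alpha)$-Lipschitz and vanishes at every $z_i$. Under $g_\omega$, the price $p^\star(u^{(i)})$ is within $\mathcal O(\Delta+\alpha)$ of $m_i$. Thus (1) gives, for every feasible $p$,

$$\phi(p-u^{(i)})^2\lesssim\alpha^2|p-m_i|^2\lesssim\alpha^2\big(\ell(u^{(i)},p)+(\Delta+\alpha)^2\big).$$

If some instance has regret above $T(\Delta+\alpha)^2$, it already exceeds $T\alpha(\Delta+\alpha)$. Otherwise, (7) is $\mathcal O(T\alpha^2(\Delta+\alpha)^2)=\mathcal O(\gamma^4/h)$, which is at most $M/2$ for small $\gamma$, and Lemma 13 applies. Either way, some instance has

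$$\mathrm{Regret}(T)\gtrsim T\alpha(\Delta+\alpha)\asymp\sqrt{T/h}\gtrsim\min\{\mathcal R_\beta(T,\Delta),\sqrt{T/\Delta}\}.$$

### E.3 A tie at every utility

Suppose $\Delta\ge h_3$. Let $p_-\le\frac12<p_+$ be adjacent grid prices, and put

$$\lambda=\Delta^{-1}\log(p_+/p_-)=2+\mathcal O(\Delta),\qquad G=G_0^{\lambda/2}.$$

For small $\Delta_0$, this link is $C^2$-close to $G_0$, and each of its derivatives is bounded uniformly in $\Delta$. Its hazard rate on $J$ is $\lambda$, so $p_-$ and $p_+$ tie at every $u\in\mathcal U$. Since $\partial_p^2\log r\le-1$ wherever $r>0$, every other grid price loses $\Omega(\Delta^2)$.

Let $h$ be the largest number of the form $\Delta/(4n+2)$, with $n\ge0$ an integer, that is at most $h_3$. Then $h\asymp h_3$. Let $z_1,\dots,z_M$ be the multiples of $4h$ with $[z_j-h,z_j+h]\subset p_--\mathcal U$, so $M\asymp1/h$.

Fix a smooth $\psi_0$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Take utilities uniform on $\mathcal U$, and set

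$$\phi_j(z)=\gamma h^\beta\psi_0\big((z-z_j)/h\big),\qquad A_j=\{u:|p_--u-z_j|\le h/2\}.$$

For $u\in A_j$, the demand at $p_-$ changes by $\omega_j\gamma h^\beta$. The demand at $p_+$ is unchanged, because $\Delta\equiv2h\pmod{4h}$.

If $\omega_j=-1$, the price $p_-$ therefore loses at least $\gamma h^\beta/4$. If $\omega_j=1$, the price $p_+$ loses at least this much. So does every price other than $p_\pm$, since $h^\beta\le\Delta^2$ and $\gamma$ is small. This proves (a).

The right side of (7) is at most $T\gamma^2h^{2\beta}\le\gamma^2/h$, which gives (b). Lemma 13 yields regret $\Omega(Th^\beta)=\Omega(T^{\frac{\beta+1}{2\beta+1}})$.

### E.4 The dimension term

We may assume $\Delta>0$. We may also assume $d\ge2$, since $\Delta\sqrt T\le\mathcal R_\beta(T,\Delta)$. Take $g=G_1$ and a midpoint $m$ with $|U(m)|\le u_0/2$. Put $M=\lfloor\min\{d-1,\sqrt T\}\rfloor$ and $\alpha=\gamma\sqrt{M/T}$.

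For orthonormal vectors $\mathbf e_0,\dots,\mathbf e_M$, let the context be uniform on $(\mathbf e_0+\mathbf e_j)/\sqrt2$, $1\le j\le M$, and set

$$\theta_\omega=\sqrt2\Big(U(m)\mathbf e_0+\alpha\sum_j\omega_j\mathbf e_j\Big).$$

Assumption 1 holds because $M\alpha^2\le\gamma^2$. Context $j$ has utility $U(m)+\omega_j\alpha$. By (8) and concavity of $\log r$, all grid prices below $m$ lose $\Omega(\Delta\alpha)$ when $\omega_j=1$. Those above $m$ do so when $\omega_j=-1$. This proves (a).

A nonnegative function $f$ on $\mathbb R$ satisfies $(f')^2\le2f\sup|f''|$. Hence $\sqrt{G_1}$ and $\sqrt{1-G_1}$ are Lipschitz. Given any history, flipping $\omega_j$ thus changes the law of the next round by $\mathcal O(\alpha^2/M)$ in squared Hellinger distance. The Hellinger affinity of $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$ is at least $(1-C\alpha^2/M)^T\ge1-C\gamma^2$, which gives (b).

Lemma 13 yields regret $\Omega(T\Delta\alpha)=\Omega(\Delta\sqrt{\bar dT})$. Taking the largest of the bounds in E.2–E.4 proves Theorem 10. □

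## F Proofs of Corollary 11 and Theorem 12

*Proof of Corollary 11.* Theorems 9 and 10 cover $\beta\ge2$, so let $1\le\beta<2$.

For the upper bound, use the experts $a(\hat g,v_t)$ with $(\hat g,v)\in\mathcal G_{h_3}\times\mathcal V_{1/T}$. Since $g$ is Lipschitz, one of them loses $\mathcal O(h_3^\beta+1/T)$ per round. Proposition 5 gives the claimed rate.

For the lower bound, repeat E.3 using only the bumps supported in $[p_--u_0,\,p_--u_0+\Delta/4]$. Constants may now depend on $\Delta$, so there are still $M\asymp1/h$ bumps. The base optimum is $1/\lambda\ge\sqrt{p_-p_+}\ge p_-+\Delta/3$. For every $u\in\mathcal U$, the bumps therefore affect only prices at distance at least $\Delta/12$ from it.

The bump height tends to zero, so for large $T$ Assumption 3 holds with $\sigma_r/2$ and $2L_r$. The bump slopes are $\mathcal O(\gamma)$, so the links remain monotone. Conditions (a) and (b) follow as in E.3. □

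*Proof of Theorem 12.* Appendix E.2 gives the lower bound. In view of Theorem 9, it remains to attain $\tilde{\mathcal O}(\sqrt{T/\Delta})$ for $\Delta\ge1/T$.

Let $a^\star(u)$ be the largest best grid price. Its revenue is at least $\sigma_r/8-L_r\Delta^2/2$, which is positive for small $\Delta_0$. For $u<u'$ and $p<p'$, log-concavity of $g$ gives

$$r(u',p')\,r(u,p)\ge r(u,p')\,r(u',p).$$

Taking $p'=a^\star(u)$ shows that $r(u',p')\ge r(u',p)$ for every grid price $p<p'$. Hence $a^\star$ is nondecreasing.

Use experts that take a predictor in $\mathcal V_{1/T}$, round its value to a $1/T$-net of $\mathcal U$, and apply a nondecreasing map from that net to $\mathcal P_\Delta$. Such a map is specified by at most $1/\Delta$ thresholds, so $\log|\Pi|\lesssim(d+1/\Delta)\log T$.

Since $r$ is Lipschitz in $u$, the expert using $a^\star$ and an accurate predictor loses $\mathcal O(1/T)$ per round. Proposition 5 gives regret $\mathcal O(\sqrt{T(d+1/\Delta)}\,\log T)$. □
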